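# Bounding the Running Time of Parameter Advising for Pairwise Sequence Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract**—A parameter advisor aligns its input under each of $k$ parameter choices, and returns the alignment of highest estimated accuracy. On two sequences of length $L$, running the aligner once per choice takes $\Theta(kL^2)$ time, and this cost is the reason advisor sets are kept small. We study how much of it can be avoided when the choices differ in a fixed number $d$ of parameters, and all scores are integers polynomial in $L$.

We show that all $k$ optimal alignments can be found in expected time $\tilde O(k^{1-c/d}L^2+kL)$ under affine gap penalties, for an absolute constant $c>0$, and in expected time $\tilde O(k^{1-1/(d+3)}L^2+kL)$ under linear gap penalties. We then prove that for $d\ge2$ the exponent of $k$ cannot be lowered below $1-1/d$, unless satisfiability of general Boolean formulas can be decided exponentially faster than by exhaustive search. This holds for an advisor that outputs a single alignment and uses percent identity as its estimator, and it extends to learning an advisor set from sequences within any positive approximation ratio. Under this hypothesis on formulas, the best possible saving in the exponent is therefore $\Theta(1/d)$ for affine gaps, and $(1+o(1))/d$ for linear gaps.

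**Index Terms**—Sequence alignment, parameter advising, parametric alignment, affine gap penalties, fine-grained complexity.

## 1 Introduction

The accuracy of a computed alignment depends on the substitution scores and gap penalties given to the aligner, and no one setting suits every input. *Parameter advising* responds by trying several settings and letting an accuracy estimator choose among the results. DeBlasio and Kececioglu [1] formulate the problem of learning the set of settings to try. They bound its cardinality by $k$ because each member costs one run of the aligner.

To see the scale of this cost, consider their experiments. These start from roughly 16,900 parameter choices, reduce them to a universe of 243, and align each of 861 benchmarks under every choice in the universe. Yet the choices are closely related: for each substitution matrix, only four gap penalties vary. Runs on the same sequences with nearly the same scoring function might be expected to share most of their work.

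This raises the question of whether $k$ parameter choices really cost $k$ alignments. If they cost little more than one, there would be little reason to keep advisor sets small for the sake of time. In this paper we study the question for two sequences, both through *algorithms* that share work between choices, and through *lower bounds* on how much can be shared.

### 1.1 Related work

DeBlasio and Kececioglu [1] prove that their Advisor Set problem is NP-complete, and give a greedy $(\ell/k)$-approximation algorithm for any constant $\ell\le k$. Their input is a table of accuracies and feature values, so the time to compute the underlying alignments lies outside their analysis.

*Parametric alignment* [3], [4], [5], [6] divides parameter space into regions on which an optimal alignment is constant. The published time bounds that we know of are at least quadratic in $L$ per region, so they improve on repeated alignment only when there are more choices than regions.

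For a single choice, quadratic lower bounds were derived from the Strong Exponential Time Hypothesis by Backurs and Indyk [8] and by Bringmann and Künnemann [9]. Abboud et al. [10] and Abboud and Bringmann [11] based such bounds on the much weaker assumption that satisfiability of *general formulas* is hard. We use this weaker assumption, along with their idea of evaluating a formula inside an alignment. The distinction matters, since a refutation of the Exponential Time Hypothesis, which concerns clauses of bounded width, has recently been announced (see [12]). We know of no comparable algorithm for general formulas.

Our algorithms draw on several sources. Preprocessing blocks of the alignment grid goes back to Masek and Paterson [14], and the use of crossing paths within a block to work such as Apostolico et al. [15]. Searching lattice points through centerpoints follows Basu and Oertel [16]. Counting the joint behaviors of many parametric problems by adding them together follows Elizalde and Woods [7]. For affine gaps we call the subcubic Exact Triangle algorithm of Alman and Vassilevska Williams [13], and adapt standard reductions to that problem [17], [18]. Our last reduction uses a grid with one turning point, as in Abboud and Dahlgaard [19].

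### 1.2 Our contributions

For any fixed number $d$ of varying parameters, and polynomially bounded integer scores, we give exact randomized algorithms that replace the factor $k$ in $kL^2$ by a smaller power of $k$ (Theorems 1 and 2).

Our main result limits this improvement. Assuming the Formula-SAT hypothesis of Section 3, when $d\ge2$ and $k=\Theta(L^\theta)$ for $0<\theta<d$, no advisor is polynomially faster than $k^{1-1/d}L^2$ (Theorem 3). Varying just the two internal gap penalties already forces essentially a factor $\sqrt k$. The same bound, with $k$ replaced by the size of the universe, holds for approximating Advisor Set from sequences (Theorem 4). The hard instances use an alphabet whose size is independent of $L$, and scores that grow polynomially with $L$.

Under the hypothesis, the best exponent of $k$ is thus bounded as follows.

| Gap penalties | Lower bound | Upper bound |
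|---|---|---|
| Linear | $1-1/d$ | $1-1/(d+3)$ |
| Affine | $1-1/d$ | $1-1/(13000\,d)$ |

Finally, we show that the heavier machinery for affine gaps is needed. Over large alphabets, any polynomial saving in $k$ yields a subcubic algorithm for finding a minimum-weight triangle, even when $d=1$ (Theorem 5).

### 1.3 Plan of the paper

Section 2 reviews alignment scoring. Section 3 defines our problems and the hypothesis. Section 4 presents the algorithms, and Section 5 proves the lower bounds. Section 6 concludes with open problems.

## 2 Alignments and Parameter Choices

### 2.1 Alignment scoring

An alignment of nonempty sequences $X$ and $Y$ is a series of columns, each a substitution, insertion, or deletion. A *gap* is a maximal run of insertions or a maximal run of deletions. It is *external* if it contains the first or last column, and *internal* otherwise.

As in [1], a *parameter choice* is a five-tuple $(\sigma,\gamma_I,\gamma_E,\lambda_I,\lambda_E)$. Substitutions are charged by matrix $\sigma$. An internal gap of length $t$ costs $\gamma_I+\lambda_It$, and an external one costs $\gamma_E+\lambda_Et$. An *optimal* alignment has minimum total cost. Gap penalties are *affine* in general, and *linear* when $\gamma_I=\gamma_E=0$.

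Adding $2K$ to every entry of $\sigma$, and $K$ to both $\lambda_I$ and $\lambda_E$, adds $K(|X|+|Y|)$ to the cost of every alignment. Our constructions may therefore use negative substitution costs, and remove them by this *shift*.

### 2.2 The alignment graph

Alignments correspond to paths through the grid of prefix pairs of $X$ and $Y$. For linear gaps this graph is planar. For affine gaps each grid point has three nodes, which record the type of the last column [2]. Edges along the border of the grid carry the external penalties. We discard nodes that are unreachable from the source.

## 3 Advising with Many Parameter Choices

A set $P$ of parameter choices has *dimension* $d$ if each gap penalty and matrix entry is either fixed across $P$, or equal to one of $d$ variables. We then identify a choice with the vector $p\in\mathbb Z^d$ of their values. For example, varying all four gap penalties under one matrix has dimension 4.

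Throughout, $d$ is a constant, the matrix is available by table look-up, and all scores are nonnegative integers of size $L^{O(1)}$. We use a word RAM, and $\tilde O$ hides factors polylogarithmic in $L$.

**Definition 1 (Batch Alignment).** The input is sequences $X,Y$ of length at most $L$, and a set $P$ of $k$ parameter choices of dimension $d$. The output is an optimal alignment $A_p$ for every $p\in P$.

**Definition 2 (Advising).** For a given estimator $E$, the input is the same. The output is one alignment that maximizes $E$ within some valid output $\{A_p\}$ of Batch Alignment.

Batch Alignment solves Advising in $\tilde O(kL)$ additional time, whenever $E$ can be evaluated in near-linear time. Our lower bounds take $E$ to be *percent identity*, the fraction of substitutions that pair equal letters.

A *formula* is a binary tree of AND and OR gates whose leaves are literals. Its size is its number of leaves.

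**Definition 3 (Formula-SAT hypothesis).** There is no $\delta>0$ for which satisfiability of formulas with $n$ variables and size $s$ can be decided, with bounded error, in time $2^{(1-\delta)n}s^{O(1)}$.

## 4 Algorithms for Batch Alignment

The cost of a path under choice $p$ has the form $c+a\cdot p$, where the *count vector* $a$ records how often each variable is charged. Each edge adds at most 2 to $\|a\|_1$.

We first remove ties. Let $\beta=4L+1$, multiply all scores by $\beta^d$, and add $(1,\beta,\ldots,\beta^{d-1})$ to every $p$. The amount added to a path is less than $\beta^d$, and has the count vector as its digits in base $\beta$. So optimal paths for the new scores are optimal for the old ones, and under each $p\in P$ all optimal paths between two given nodes have the same count vector.

### 4.1 Looking up an optimal count vector

Both algorithms use the following data structure.

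**Lemma 1 (Look-up).** Let $\Phi(x)$ be the minimum of finitely many functions $c+a\cdot x$, with $a\in\{0,\ldots,G\}^d$, where $G$ and the integers $|c|$ are $L^{O(1)}$. Suppose a minimizing function can be found in time $\tilde O(\tau)$ at any rational $x$ of polylogarithmic length. Then after $\tilde O(G^d\tau)$ preprocessing, for any $p\in P$ at which the minimizing slope $a^*$ is unique, we can find $a^*$ and $\Phi(p)$ in expected time $\tilde O(1)$.

*Proof:* The idea is to store a cutting plane at every possible slope, and search among the slopes.

Let $\Pi$ be a box with integer corners of size $L^{O(1)}$ that has $P$ in its interior. For every $a\in\{0,\ldots,G\}^d$, store
$$F(a)=\max_{x\in\Pi}\,\bigl(\Phi(x)-a\cdot x\bigr)$$
and a maximizer $x_a$. This is a linear program in $d+1$ variables, whose constraints have $O(\log L)$ bits, and for which evaluating $\Phi$ is a separation oracle. The ellipsoid method [20] solves it exactly in time $\tilde O(\tau)$.

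Given $p$, let $\Delta(a)=F(a)+a\cdot p-\Phi(p)$. Then $\Delta(a)\ge0$, with equality exactly when $p$ maximizes $\Phi(x)-a\cdot x$ on $\Pi$. Since $\Phi$ is concave, and affine with slope $a^*$ near $p$, this happens exactly when $a=a^*$. Moreover $\Phi(x_a)\le\Phi(p)+a^*\cdot(x_a-p)$, which rearranges to
$$(a^*-a)\cdot(x_a-p)\ \ge\ \Delta(a). \tag{1}$$

Start with $K=\{0,\ldots,G\}^d$. While $K$ is nonempty, *probe* some $a\in K$, and keep only those $y\in K$ with $(y-a)\cdot(x_a-p)>0$. By (1), $a^*$ is removed only when it is itself probed. So $a^*$ is the probe minimizing $F(a)+a\cdot p$, and this minimum is $\Phi(p)$.

It remains to choose probes that shrink $K$ quickly, which we do with centerpoints as in [16]. Set $K$ always consists of the lattice points of a rational polytope. In fixed dimension such points can be counted in polynomial time [21], and hence found or uniformly sampled by bisection. Draw $N$ samples from $K$. For a sufficiently large constant $N$, with probability at least $1/2$ the sample estimates the fraction of $K$ in every halfspace to within $2^{-d-1}$ [23].

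Consider the convex hulls of all subsamples with more than $(1-2^{-d})N$ members. Any $2^d$ of them share a sample point. Doignon's theorem [22] states that if every $2^d$ members of a finite family of convex sets in $\mathbb R^d$ share a lattice point, then all of them do. Probe such a common point $a$, which lies in $K$.

Every closed halfspace containing $a$ contains at least $2^{-d}N$ samples, as otherwise the hull of the remaining samples would miss $a$. So with probability at least $1/2$, the probe removes at least a $2^{-d-1}$ fraction of $K$. The number of probes thus has mean $O(\log L)$ and an exponential tail. The total time is polynomial in this number and $\log L$. □

### 4.2 Processing the grid in blocks

For an integer $g\le L$, cut the grid into $O(L^2/g^2)$ blocks of side at most $g$, with neighboring blocks sharing a side. The *inputs* of a block are the nodes on its top and left sides, and its *outputs* are the nodes on its bottom and right sides.

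Under choice $p$, let $D_p(v)$ be the distance from the source to $v$, and $D_p(u,v)$ the distance from $u$ to $v$. For every output $v$,
$$D_p(v)=\min_u\,\bigl\{D_p(u)+D_p(u,v)\bigr\}, \tag{2}$$
where $u$ ranges over the inputs that can reach $v$. Distances on the top and left borders of the grid take $O(kL)$ time. We then process the blocks in row order, evaluating (2) for *all* choices before moving to the next block. For each $p$ and $v$ we record a minimizer $u$, and the count vector $a$ of an optimal path from $u$ to $v$.

Tracing these records back expresses each $A_p$ as $O(L/g)$ pieces $(u,v,a)$. The first time a piece is needed, we compute its path in $O(g^2)$ time and store it. This path has the least fixed cost among paths from $u$ to $v$ with count vector $a$, so it serves every later choice that needs the same piece. Recovering all alignments therefore takes $O(g^{d+4})$ time per block, plus $O(kL)$ in total.

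**Theorem 1 (Linear gaps).** With linear gap penalties, Batch Alignment can be solved exactly in expected time $\tilde O\bigl(k^{1-1/(d+3)}L^2+kL\bigr)$.

*Proof:* In each block, apply Lemma 1 to the distance function of every connected input-output pair, with $G=O(g)$ and $\tau=O(g^2)$. This takes $\tilde O(g^{d+4})$ time per block.

Order both the inputs and the outputs from the bottom-left corner to the top-right corner. Fix $p$, and suppose $u$ attains (2) for $v$, while $u'<u$ attains it for $v'>v$. By planarity the two paths meet. Exchanging their tails preserves their total cost, so $u$ is also optimal for $v'$, and $u'$ for $v$.

We may therefore find an optimal input for the middle output by scanning, split the inputs there, and recurse on both sides. This evaluates (2) for all outputs with $O(g\log(2g))$ look-ups. The total time is
$$\tilde O\bigl((L/g)^2\,(g^{d+4}+kg)+kL\bigr).$$
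Taking $g=\min\{L,\lceil k^{1/(d+3)}\rceil\}$ gives the theorem. □

### 4.3 Affine gap penalties

With affine gaps the exchange argument fails, since exchanging tails where two gaps cross opens two new gaps. We instead evaluate (2) for many choices at once.

Alman and Vassilevska Williams [13, Theorem 2] prove the following. Given $n\times n$ integer matrices $A,B,C$ with entries of size $n^{O(1)}$, one can decide in $O(n^{2.9983})$ time whether some triple satisfies
$$A[i,u]+B[u,j]=C[i,j]. \tag{3}$$

A standard reduction [17] then finds a solution $u$ for *every* pair $(i,j)$ that has one. Split the three index ranges into parts of size $n^{1/3}$. For each of the $O(n^2)$ triples of parts, repeatedly find a solution, record it, and make its entry $C[i,j]$ unattainable. There are $O(n^2)$ searches, and each reduces to decisions by halving the ranges. The time is $O(n^{3-\epsilon})$, where $\epsilon=0.0017/3$.

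The obstacle to using this algorithm is that (3) needs one matrix $B$, whereas $D_p(u,v)$ changes with $p$.

**Theorem 2 (Affine gaps).** Batch Alignment can be solved exactly in expected time $\tilde O\bigl(k^{1-c/d}L^2+kL\bigr)$, where $c=1/13000$.

*Proof:* The idea is to divide the choices into $g^{O(d)}$ groups, within which the rounded distance matrices of a block agree modulo a small prime.

Let $g=\lceil k^{1/(6d+1)}\rceil$. If $g<\log L$, then $k=\tilde O(1)$ and we align separately for each choice. If $g>L$, then $k>L^{d+2}$. In that case we apply Lemma 1 to the whole grid, and store one alignment per count vector, for total time $\tilde O(L^{d+2}+kL)=\tilde O(kL)$. So assume $\log L\le g\le L$, and consider one block.

*Classifying the choices.* Let $\Phi(x)=\sum_{u,v}D_x(u,v)$, summed over connected input-output pairs. Lemma 1 applies with $G=O(g^3)$ and $\tau=O(g^3)$. Classify the choices by the slope of $\Phi$, which gives $O(g^{3d})$ classes.

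Suppose $p$ and $p'$ have the same slope $a^*$. Select an optimal path for every pair under $p$, and likewise under $p'$. The total costs of these two families have the form $C+a^*\cdot x$ and $C'+a^*\cdot x$. Optimality at $p$ gives $C\le C'$, and optimality at $p'$ gives $C'\le C$. So the paths selected for $p$ have minimum total cost under $p'$, and hence each is optimal under $p'$. Within a class, therefore,
$$D_p(u,v)=F(u,v)+a(u,v)\cdot p,$$
for tables $F$ and $a$ that we compute from one member in $O(g^3)$ time.

*Scaling.* Let $\Gamma=O(g)$ be a positive integer bounding every $\|a(u,v)\|_1$. For $b\ge0$, let $z_b(p)=\lfloor\Gamma p/2^b\rfloor$, rounded in each coordinate, and define
$$T_b(p,u,v)=\Bigl\lfloor\frac{D_p(u)}{2^b}\Bigr\rfloor+\Bigl\lfloor\frac{F(u,v)}{2^b}\Bigr\rfloor+\Bigl\lfloor\frac{a(u,v)\cdot z_b(p)}{\Gamma}\Bigr\rfloor. \tag{4}$$
Then $T_0$ is the expression minimized in (2), and
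$$T_0/2^b-4\ <\ T_b\ \le\ T_0/2^b.$$
Let $\mu_b(p,v)=\min_uT_b(p,u,v)$. It follows that $-4<\mu_b-2\mu_{b+1}<8$, and that all $\mu_b$ vanish for some $b=O(\log L)$.

We work downward from this $b$. Given $\mu_{b+1}(p,v)$, there are eleven candidates $y$ for $\mu_b(p,v)$. It suffices to *test* each, by finding a $u$ with $T_b(p,u,v)=y$ if one exists.

*Hashing.* At level $b$, choose a uniformly random prime $Q\le g^2\log^2L$. Split each class into groups according to $z_b(p)\bmod\Gamma Q$. There are $O(g^{3d})\cdot(\Gamma Q)^d=\tilde O(g^{6d})$ groups. Within a group, the sum of the last two terms of (4) is independent of $p$ modulo $Q$.

Cut each group into batches of at most $g$ choices. For a batch and one of the eleven candidate offsets, form an instance of (3) as follows. Entry $A[p,u]$ is the first term of (4), entry $B[u,v]$ is the sum of the other two, and $C[p,v]$ is the candidate, all reduced modulo $Q$. Disconnected pairs receive entries too large to occur in a solution. Solving with targets $C$ and $C+Q$ finds, for each $(p,v)$, a $u$ with $T_b(p,u,v)\equiv y\pmod Q$ if there is one. The entries have size $g^{O(1)}$, so this takes $O(g^{3-\epsilon})$ time.

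If no $u$ is found, the test is negative. Otherwise we check $u$ exactly, and if the check fails we scan all inputs. The answer is thus always correct. A scan occurs only if $Q$ divides one of $O(g)$ nonzero integers of size $L^{O(1)}$, which do not depend on $Q$. These have $O(g\log L)$ prime factors in all, while $Q$ is drawn from $\Omega(g^2\log L)$ primes. So scans cost $O(1)$ expected time per test.

*Total time.* There are at most $k/g+\tilde O(g^{6d})=\tilde O(k/g)$ batches per level. Including classification and recovery, a block takes expected time
$$\tilde O\bigl(kg^{2-\epsilon}+kg+g^{3d+3}+g^{d+4}\bigr)=\tilde O(kg^{2-\epsilon}).$$
Summing over blocks gives $\tilde O(k^{1-\epsilon/(6d+1)}L^2)$, and $\epsilon/(6d+1)\ge\epsilon/(7d)>c/d$. □

These theorems also speed up learning. For pairwise benchmarks, and features computable in near-linear time, they build the table required in [1] within the same bounds per benchmark, where $k$ is now the size of the universe.

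## 5 Complexity of Parameter Advising

We now show that a saving of order $1/d$ is the most one can expect.

**Theorem 3 (Lower bound for Advising).** Fix $d\ge2$, a rational $0<\theta<d$, and $\delta>0$. There is a finite alphabet for which the following holds. If Advising with percent identity can be solved in time $O(k^{1-1/d}L^{2-\delta})$ on instances with $k=\Theta(L^\theta)$ and scores $O(L^3)$, then the Formula-SAT hypothesis is false. This remains true under either restriction:

(i) gap penalties are linear and fixed, and only $d$ substitution scores vary; or

(ii) $d=2$, and only $\gamma_I$ and $\lambda_I$ vary.

The proof divides the variables of a formula among three sources: the parameter choice, a location in $X$, and the offset at which $X$ is aligned to $Y$. With $k=g^d$ choices, reading one parameter takes about $g$ letters of $X$, which leaves room for about $L/g$ locations. The key point is that nearly $L$ offsets remain usable, since alignments at different offsets share the letters of $Y$. Together these cover about $k\cdot(L/g)\cdot L$ assignments.

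We first compile a simple kind of program into sequences, and then write a program that evaluates the formula.

### 5.1 Compiling programs into sequences

Let $h$ be a constant, and fix moduli $q_0,\ldots,q_h$, a base $B\ge2$, and even *prices* $0<\pi_1<\cdots<\pi_d$. A *program* is a list of instructions $I_0,\ldots,I_{T-1}$. A *walk* executes them in order while occupying an integer *lane* $x\ge0$. When it begins $I_i$, it stands at *station* $z=x+i$. There are four kinds of instruction.

- `option`: the walk may keep its lane or increase it by one.
- `test`$(b,w)$: if $q_b$ divides $z$, the walk pays the fee $w\in\{0,\pm1,\pm B,\ldots,\pm B^h,\infty\}$.
- `price`$(j)$: if $q_0$ divides $z$, the walk pays $\pi_j$.
- `flag`: if $q_0$ divides $z$, the walk becomes *flagged*.

A walk is *legal* if its cost is finite. A program is *balanced* if all legal walks, from any starting lane, increase their lane by the same total $\Delta$.

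**Lemma 2 (Compilation).** Consider a balanced program with a legal walk starting in lanes $0,\ldots,S$, and let $C$ bound the prices and the magnitudes of the finite fees. There are sequences $X,Y$ of length $O(T+S)$, over an alphabet depending only on $h$ and $d$, and a parameter choice for each price vector, with the following property. Every optimal alignment encodes a cheapest walk among those starting in lanes $0,\ldots,S$, and it pairs two equal letters exactly when this walk is flagged. The choices have scores $O(C(T+S)^2)$, and can be made to satisfy (i), or when $d=2$, to satisfy (ii).

*Proof:* Sequence $Y$ lists stations $0,\ldots,S+T+\Delta$. Station $z$ consists of the following slots, each followed by the spacer `#`:

- a marker `m`, and then a letter `o`;
- for each $b=0,\ldots,h$, the letter $t_{b,1}$ if $q_b$ divides $z$, and $t_{b,0}$ otherwise;
- the two slots `a#b` and `ce#` if $q_0$ divides $z$, and the two slots `ab#` and `cde` otherwise.

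All stations have the same constant length $\omega$.

Sequence $X$ is $\mathtt M\,w_0\,\mathtt M\,w_1\cdots w_{T-1}\,\mathtt M$, where word $w_i$ represents $I_i$. The table gives these words, the letters of $Y$ with which their letters are *permitted* to pair, and in parentheses the weight of each pair.

| Purpose | Word in $X$ | Permitted partners |
|---|---|---|
| marker | `M` | `m` (0) |
| `option` | `O` | `o` (0), `m` ($-\omega\Lambda$) |
| `test`$(b,w)$ | $\mathtt T_{b,w}$ | $t_{b,0}$ (0), and $t_{b,1}$ ($w$) if $w\ne\infty$ |
| `flag` | $t_{0,1}$ | $t_{0,0}$ (0), $t_{0,1}$ (0) |
| `price`$(j)$, case (i) | $\mathtt P_j$ | $t_{0,0}$ (0), $t_{0,1}$ ($\pi_j$) |
| `price`$(1)$, case (ii) | `AB` | respectively `a` (0), `b` (0) |
| `price`$(2)$, case (ii) | `CDE` | respectively `c` (0), `d` ($2\Lambda$), `e` (0) |

Let $N=|X|+|Y|$, $\Lambda=7CN$, and $H=5\omega N\Lambda$. Call every letter of $X$ other than `D` *mandatory*. A permitted pair costs its weight, minus $H$ if its letter from $X$ is mandatory. All other pairs cost $H$.

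Set $\gamma_E=\lambda_E=0$. In case (i), set $\gamma_I=0$ and $\lambda_I=\Lambda$. In case (ii), set
$$\gamma_I=\pi_1,\qquad \lambda_I=\Lambda+(\pi_2-\pi_1)/2.$$
A final shift by $K=H$ makes all scores nonnegative, and we analyze the costs before this shift.

The cost of an alignment is an integer multiple of $H$, plus an integer multiple of $\Lambda$ with coefficient at most $\omega N$ in magnitude, plus a remainder of magnitude at most $3CN$. By our choice of $\Lambda$ and $H$, an optimal alignment minimizes these three parts lexicographically.

The first part is minimized by pairing every mandatory letter and using only permitted pairs. Any legal walk starting in lanes $0,\ldots,S$ provides such an alignment. The markers of $X$ are then paired with markers of stations $z_0<\cdots<z_T$. If $f$ copies of `D` are deleted, the number of letters in internal gaps is
$$\omega(z_T-z_0)+1-|X|+2f. \tag{5}$$

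For the second part, the term $2f$ in (5) cancels against the weights of the $f$ missing pairs of `D` with `d`. Let $\xi_i=1$ if $w_i$ is an `O` paired with a marker, and $\xi_i=0$ otherwise. Up to an additive constant, the coefficient of $\Lambda$ is
$$\omega\sum_i\,(z_{i+1}-z_i-\xi_i).$$
Every summand is at least 1, and the alignment of a legal walk attains this. So in an optimal alignment $z_{i+1}=z_i+1+\xi_i$, and word $w_i$ is paired within station $z_i$ whenever $\xi_i=0$. The lanes $z_i-i$ thus form a legal walk. By balance $z_T-z_0=T+\Delta$, so this walk starts in a lane at most $S$.

Finally consider the remainder. In case (i) it is the cost of the walk. In case (ii), the spacers force exactly one gap on each side of every word. Word `AB` has one further gap exactly when $q_0$ divides $z_i$, at cost $\pi_1$. When $q_0$ divides $z_i$, word `CDE` must delete `D`, which by (5) costs $\gamma_I+2(\lambda_I-\Lambda)=\pi_2$. Otherwise pairing `D` with `d` adds nothing, and is strictly cheaper than deleting it. As $z_T-z_0$ is fixed, the remainder is the cost of the walk plus a constant.

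The only letter common to $X$ and $Y$ is $t_{0,1}$, and it is paired with itself exactly when the walk is flagged. □

### 5.2 Evaluating a formula

Let $\varphi$ be a formula whose leaves are numbered $1,\ldots,s$ from left to right. Divide its variables into

- $d$ *parameter groups* of $n_1$ variables each,
- $h$ *offset groups* of $n_2$ variables each, and
- $n_3$ *round variables*.

Let $g=2^{n_1}$, and number the assignments to each parameter group $1,\ldots,g$. To each vector $r\in\{1,\ldots,g\}^d$ associate the prices
$$\pi_j=6\bigl((j+1)g-r_j\bigr),$$
which are even, positive, and increasing in $j$. Call $r$ *good* if its assignment extends to one that satisfies $\varphi$.

Let $W=q_0=2(s+2)$. For $1\le b\le h$, let $\bar q_b$ be the least power of the $b$th prime that is at least $2^{n_2}$, and let $q_b=W\bar q_b$. An *offset* $y\ge0$ assigns to offset group $b$ the low $n_2$ bits of $y\bmod\bar q_b$. Let $R=\prod_b\bar q_b$ and $S=W(R-1)$. By the Chinese remainder theorem, every assignment to the offset groups arises from some $y<R$.

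**Lemma 3 (Evaluation).** Suppose $B^{h+1}>6(d+1)g+2$. There is a balanced program, independent of $r$, of length
$$T=O\bigl(2^{n_3}(s^2gB+s^22^{n_2}+s^3)+R\bigr),$$
with a legal walk starting in lane 0. Among walks starting in lanes $0,\ldots,S$, every cheapest walk is flagged if $r$ is good, and none is flagged otherwise.

*Proof:* We build the program from a few routines.

*Charging by lane.* During $q_b$ consecutive instructions other than `option`, a walk in lane $x$ meets a station divisible by $q_b$ exactly once, at the time $i\equiv-x\pmod{q_b}$. One such *pass* can therefore impose a separately chosen fee on each residue class of lanes. In particular it can *forbid* classes, using the fee $\infty$. When $b=0$, it can also apply a price or a flag to chosen classes.

Repeated passes can charge any integer function of the lane that has period $q_b$ and magnitude below $B^{h+1}$. The number of passes needed is the largest sum of base-$B$ digits among these magnitudes, which is $O(B)$.

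One routine below, called a *trial*, advances every legal walk by exactly two lanes. Define the *position* of a walk to be its lane minus twice the number of completed trials. This correction depends only on time, so we may charge by position as well. Between routines, positions have the form $Wy+2\tau$, where $y$ is the offset of the walk and $\tau\in\{0,\ldots,s+1\}$ is its *track*. The offset never changes.

*Changing tracks.* For $\tau\le s$, routine `hop`$(\tau)$ is:

> `option`; forbid all odd positions except those congruent to $2\tau+1$ modulo $W$; `option`; forbid all odd positions.

A legal walk on track $\tau$ may stay or move to $\tau+1$, and every other walk must stay.

Routine `branch`$(\alpha,\alpha')$ performs `hop`$(\alpha),\ldots,$ `hop`$(\alpha'-1)$, and then forbids the tracks strictly between $\alpha$ and $\alpha'$. Routine `send`$(\alpha,\alpha')$ does the same, and also forbids track $\alpha$. We use these only when no legal walk lies strictly between the two tracks. Then `branch` allows a move from $\alpha$ to $\alpha'$, `send` forces it, and walks on other tracks are unaffected.

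*Reading a literal.* Routine `read`$(\tau)$ charges a *penalty* of 2 to a walk on track $\tau$ if the literal at leaf $\tau$ is false. For a round variable, the value will be known when the program is written. For a variable in offset group $b$, the penalty is a function of position with period $q_b$. In either case two passes suffice.

For a variable in parameter group $j$, let $\chi(t)=2$ if the literal is false under the $t$th assignment to the group, and $\chi(t)=0$ otherwise. Let $\chi(0)=0$. For $t=1,\ldots,g$, perform the following trial:

> `option`;
>
> at odd positions, pay $\pi_j+3(2t-1)-6(j+1)g$;
>
> at positions congruent to $2\tau+1$ modulo $W$, also pay $\chi(t)-\chi(t-1)$;
>
> `option`; forbid even positions; `option`; forbid odd positions.

A walk *accepts* the trial if it moves at the first `option`. Whether or not it accepts, it finishes two lanes higher, so the decision has no later effect. Declining costs nothing. Accepting costs $3(2t-1-2r_j)$, plus a term of magnitude at most 2 on track $\tau$. A cheapest walk therefore accepts exactly the trials $t\le r_j$.

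Summing over these trials, it pays $-3r_j^2+\chi(r_j)$ on track $\tau$, and $-3r_j^2$ on any other track. The term $-3r_j^2$ is common to all tracks, and what remains is the required penalty.

*Evaluating subformulas.* For a subformula $\psi$ with leaves $\alpha,\ldots,\alpha'$, define `eval`$(\psi)$ recursively. If $\psi$ is a leaf, use `read`$(\alpha)$. Otherwise let its children be $\psi_1$ and $\psi_2$, and let $t$ be the last leaf of $\psi_1$.

- For $\psi_1\wedge\psi_2$, use `eval`$(\psi_1)$; `send`$(t,t+1)$; `eval`$(\psi_2)$.
- For $\psi_1\vee\psi_2$, use `branch`$(\alpha,t+1)$; `eval`$(\psi_1)$; `eval`$(\psi_2)$; `send`$(t,\alpha')$.

Suppose that on entry no legal walk is on tracks $\alpha+1,\ldots,\alpha'$. By induction, a walk entering on track $\alpha$ leaves on track $\alpha'$. Its least possible penalty is 0 if $\psi$ is true, and at least 2 otherwise. Walks outside this range keep their tracks and pay no penalty. The same induction shows that each `branch` and `send` crosses only unoccupied tracks.

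*The whole program* has four stages.

1. Forbid all positions not divisible by $W$.
2. For each assignment to the round variables, perform `branch`$(0,1)$; `eval`$(\varphi)$; `send`$(s,s+1)$.
3. Charge a penalty of 1 on track 0, and flag track $s+1$. Then perform $R$ *idle* instructions `test`$(0,0)$, which are used in Theorem 4.
4. Perform `send`$(0,s+1)$.

Every legal walk starts on track 0 and ends on track $s+1$ with the same offset, so the program is balanced. A walk that waits on track 0 throughout Stage 2 is unflagged, and has penalty 1. Any other legal walk evaluates $\varphi$ in exactly one round, and is flagged.

If $r$ is good, a suitable offset and round give penalty 0, so every cheapest walk is flagged. If $r$ is not good, every flagged walk has penalty at least 2, so no cheapest walk is flagged.

Finally, each round has $s$ reads, of length $O(gBW+2^{n_2}W)$ each, and $O(s^2)$ hops, of length $O(W)$ each. This gives the bound on $T$. □

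### 5.3 Lower bounds for advising and learning

*Proof of Theorem 3:* Let $\kappa=2+\theta(1-1/d)$, so the assumed algorithm takes time $O(L^{\kappa-\delta})$. We may suppose $\delta\le\min\{1,\kappa-2\}$. Choose $h$ so that $\eta=1/h$ satisfies $7\eta<\delta$ and $4\eta<1-\theta/d$. This fixes the alphabet.

Given a formula with $n$ variables and size $s$, let $\ell=\lceil n/(\kappa-7\eta)\rceil$ and $L=2^\ell$. If $s>L^\eta$, exhaustive search takes time $s^{O(1)}$. Otherwise set $B=\lceil L^\eta\rceil$ and
$$n_1=\lfloor\theta\ell/d\rfloor,\qquad n_2=\lfloor(1-2\eta)\ell/h\rfloor,\qquad n_3=\lfloor(1-\theta/d-4\eta)\ell\rfloor.$$
For large $n$,
$$dn_1+hn_2+n_3\ \ge\ (\kappa-6\eta)\ell-O(1)\ \ge\ n,$$
so after adding unused variables we can divide the variables as in Section 5.2.

The condition on $B$ in Lemma 3 holds for large $n$, and both $T$ and $S$ are $O(L^{1-\eta})$. Lemma 2 then applies with $C=O(L)$. It gives sequences of length at most $L$, and $k=g^d=\Theta(L^\theta)$ choices with scores $O(L^3)$. (Appending spacers to $Y$ before choosing $\Lambda$ and $H$ makes its length exactly $L$.) The construction takes $\tilde O(L+k)$ time, which is $O(L^{\kappa-\delta})$ since $\kappa>2$ and $\kappa-\theta>1$.

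Every optimal alignment has positive percent identity under a good choice, and zero percent identity under any other choice. So the advisor's output has positive percent identity exactly when the formula is satisfiable. This decides satisfiability in time
$$O\bigl(2^{\,n(\kappa-\delta)/(\kappa-7\eta)}\bigr),$$
and the coefficient of $n$ in the exponent is less than 1. □

Taking $\theta=1$ shows that, under the hypothesis, no bound $\tilde O(k^\alpha L^2+kL)$ with $\alpha<1-1/d$ holds for all finite alphabets. This gives the lower bounds in Section 1.2.

We next turn to learning. Advisor Set [1] asks for a subset of a universe $U$, within a cardinality bound, that maximizes the advisor's true accuracy. The accuracy of an alignment is the fraction of the core substitutions of a reference alignment that it recovers.

**Theorem 4 (Lower bound for learning).** Fix $d,\theta,\delta$ as in Theorem 3, and a constant cardinality bound. Consider Advisor Set with percent identity and error tolerance zero, given as one pairwise benchmark and a universe $U$ of $m=\Theta(L^\theta)$ choices. Let the alphabet, scores, and restriction (i) or (ii) be as in Theorem 3. Under the Formula-SAT hypothesis, no algorithm achieves any positive approximation ratio in time $O(m^{1-1/d}L^{2-\delta})$.

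*Proof:* Use the same sequences, and let $U$ be the set of all $g^d$ choices. Number the idle instructions $y=0,\ldots,R-1$. For each $y$, take the marker of $X$ preceding idle instruction $y$. Pair it with the marker of the station occupied at that time by a walk with offset $y$ on track $s+1$.

These pairs increase in both sequences, so they extend to a reference alignment, whose core we declare them to be. The alignment of a flagged walk recovers exactly one core pair, and that of an unflagged walk recovers none. Hence good choices have accuracy $1/R$, and all others have accuracy 0.

If the formula is satisfiable, the optimum is positive, so the algorithm must return a set containing a good choice. We check each returned choice with one alignment, in $O(L^2)$ time. This decides satisfiability within the same bound as before. □

### 5.4 Affine gaps and minimum-weight triangles

Theorem 2 relies on a subcubic triangle algorithm. We finish by showing that, over large alphabets, any result of its kind must yield one.

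**Theorem 5 (Triangles reduce to affine alignment).** Let $A,B,C$ be $n\times n$ matrices of nonnegative integers of size $n^{O(1)}$. The $n$ values
$$\min_{i,j}\,\bigl\{A[r,j]+B[j,i]+C[i,r]\bigr\},\qquad r=1,\ldots,n,$$
can be computed in $O(n^2)$ time plus one call to Batch Alignment with affine gaps, where $d=1$, $k=n$, and both $L$ and the alphabet size are $O(n)$.

*Proof:* The alignment will read $r$ along a diagonal indexed by $j$, turn once, and read $r$ again along a diagonal indexed by $i$.

Make all letters distinct, so each grid point has its own substitution cost. We list the usable points below, and give all others prohibitive cost. We translate the listed points, and pad the sequences, so that none involves a first or last letter.

Let $M$ exceed every matrix entry. Choice $r$ has $\lambda_I=\lambda_E=Mr$, and all choices have $\gamma_I=\gamma_E=\gamma$. A usable point of *weight* $w$ has substitution cost $w-2\gamma$.

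Consecutive points of an alignment need two gaps between them, less one for each coordinate in which they differ by exactly 1. Call each such saving an *adjacency*. Up to a known constant, a chain of points costs
$$\sum_{\text{points}}(w-2Mr)\ -\ \gamma\cdot(\text{number of adjacencies}).$$

For $0\le t\le2n$ and $1\le i,j\le n$, the usable points are
$$\begin{aligned}
U(t,j)&=(2t,\ 2t+4j),\\
Z(j,i)&=(4n+4i+1,\ 4n+4j+1),\\
V(t,i)&=(4n+4i+2+2t,\ 8n+4+2t).
\end{aligned}$$
Their weights are as follows, where $A[0,j]=C[i,0]=0$.

- Points $U(t,j)$ with even $t$ have weight $-H$, plus $-\gamma j$ if $t=0$, and plus $\gamma j$ if $t=2n$. The same holds for $V(t,i)$, with $i$ in place of $j$.
- Point $U(2t-1,j)$ has weight $M(2t-1)+A[t,j]-A[t-1,j]$.
- Point $V(2t-1,i)$ has weight $M(2t-1)+C[i,t]-C[i,t-1]$.
- Point $Z(j,i)$ has weight $\gamma/2+B[j,i]$.

Take $\gamma$ to be a sufficiently large even multiple of $n^2M$, and $H$ a sufficiently large multiple of $n\gamma$. Optimal chains then minimize first the terms in $H$, and next the terms in $\gamma$. A shift makes all scores nonnegative.

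Any chain visits its $U$, $Z$, and $V$ points in that order. An optimal chain uses one $U$ point and one $V$ point for every even $t$. Along these, the indices $j$ and $i$ cannot decrease, and any increase costs at least $\gamma$.

By parity, an adjacency can occur only on entering or leaving the $Z$ points, and at most one occurs at each place. The terms in $\gamma$ thus total at least $-3\gamma/2$. Equality holds exactly when $j$ and $i$ are constant and the only $Z$ point is $Z(j,i)$.

The points of odd index that fit in such a chain have the same $j$ or $i$. Those with index $2t-1$ reduce the cost exactly when $t\le r$. Their contributions sum to $-2Mr^2+A[r,j]+C[i,r]$. The optimal cost under choice $r$ is therefore the required minimum plus a known constant. □

In particular, extending the bound of Theorem 1 to affine gaps would find a minimum-weight triangle in time $\tilde O(n^{11/4})$.

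## 6 Conclusion

We have shown that an advisor for two sequences need not pay for a separate alignment under each parameter choice, provided a fixed number of parameters vary and scores are polynomially bounded integers. Under the Formula-SAT hypothesis, however, the saving in the exponent of $k$ is only $\Theta(1/d)$. In this worst-case sense, the cardinality of an advisor set is nearly the right measure of its cost once many parameters vary. The lower bounds also apply to any multiple aligner that returns an optimal alignment when given two sequences.

### 6.1 Further research

The exact exponent remains open for each fixed $d\ge2$. Our hard instances use scores that grow with $L$, so they leave room for larger savings under a standard matrix such as `BLOSUM62`. Our algorithms have large hidden factors and have not been implemented, and it would be valuable to know whether a simpler form of block sharing helps on real proteins. Finally, sharing work within a progressive multiple aligner appears to need new ideas, since different parameter choices lead to different intermediate alignments.
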